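# Frac-GRAND: Faster Minimax Optimization with Gradient-Related Directions at Every Acute Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimax problems in which each partial gradient is available only through a direction making a bounded acute angle with it. Niu and Wei introduced this model to analyze networks whose agents mix gradient-type and Newton-type updates. Their method, GRAND, takes $O(\kappa^2\varepsilon^{-2})$ iterations on strongly-convex-nonconcave problems and $O(\kappa^2\chi\log(1/\varepsilon))$ iterations on strongly-convex-PL problems, where $\kappa$ and $\chi$ are the inner and outer condition numbers. Under the same assumptions, we replace $\kappa^2$ in both leading terms by $\kappa^\nu$, up to logarithms. The exponent $\nu$ is explicit, is below $2$ for every pair of acute angles, and tends to $5/6$ as the angles vanish. The method passes both direction sequences through one fractional momentum filter. For Lagrangian problems, including consensus and network flow, it also lowers the exponent of $\chi$. We further prove that no constant stepsizes improve the linear rate of GRAND itself, and that no span method improves its exponents uniformly over all acute angles.

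## 1 Introduction

We consider the problem
$$\max_{y\in\mathbb R^p}\min_{x\in\mathbb R^d}L(x,y),\tag{1}$$
where $L$ is $\ell$-smooth and $m$-strongly convex in $x$, with no concavity required in $y$. Write $\psi(y)=\min_xL(x,y)$ and $\kappa=\ell/m$. When $-\psi$ satisfies the Polyak–Łojasiewicz (PL) inequality with constant $p_\psi$, write $\chi=\max\{1,\ell/p_\psi\}$.

In distributed instances of (1), agents may rescale their gradients by local matrices that change at every round. Niu and Wei [1] model this by allowing arbitrary update directions within angles $\theta_s,\theta_t<\pi/2$ of $\nabla_xL$ and $\nabla_yL$, with comparable lengths. Their main theorems give the two rates quoted in the abstract.

Faster rates are known with exact gradients, through a proximal term in $y$. That device does not transfer directly: after the proximal gradient is added, the available direction may make an obtuse angle with the regularized gradient. This leads to our question.

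*Can the factor $\kappa^2$ be reduced when the directions are known only to be gradient-related?*

It can, at every pair of acute angles. Let $a_\star=\frac12-\frac{\theta_s}\pi$ and $b_\star=\frac12-\frac{\theta_t}\pi$. Our upper and lower exponents are
$$\nu=\min\Big\{\frac1{1+a_\star}+\frac1{1+b_\star},\ \frac1{2(1+a_\star)}+\frac1{2(a_\star+b_\star)}\Big\},\qquad \underline\nu=\frac2{(1+2a_\star)(1+2b_\star)}.\tag{2}$$

| $\theta_s=\theta_t$ | $\to0^\circ$ | $15^\circ$ | $30^\circ$ | $45^\circ$ | $60^\circ$ | $\to90^\circ$ |
|---|---|---|---|---|---|---|
| GRAND [1] | 2 | 2 | 2 | 2 | 2 | 2 |
| Frac-GRAND, $\nu$ | 0.833 | 0.953 | 1.125 | 1.4 | 1.714 | 2 |
| Lower bound, $\underline\nu$ | 0.5 | 0.595 | 0.72 | 0.889 | 1.125 | 2 |

### 1.1 Related Works

**Hybrid Distributed Methods.** Primal-dual methods with heterogeneous local updates appear in [1, 2, 3]. To our knowledge, the bounds of [1] are the best available for (1) at arbitrary fixed acute angles.

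**Minimax Optimization.** With exact gradients, the coefficient of $\varepsilon^{-2}$ is $O(\kappa^2)$ for gradient descent ascent (GDA) [4] and $O(\kappa)$ for smoothed GDA [5]. Proximal methods reach $\sqrt\kappa$ up to logarithms [6], which is optimal [7]. For PL conditions, see [8, 9, 10]. These upper bounds assume exact or unbiased gradients.

**Relative Gradient Errors.** Vasin et al. [11] analyze GDA and extragradient on strongly monotone problems. Their error is relative to the joint gradient and must vanish as the condition number grows. Ours is relative to each block and may be any constant below one. For minimization, [12] retains full acceleration at errors of order $\kappa^{-1/4}$, and [13] uses potential theory to exclude it at fixed error. Our span lower bound is a two-variable argument in the spirit of [13, 14].

**Frequency-Domain Methods.** Power-law memory is not new: Yarotsky [15] uses it to trade acceleration against sampling noise on quadratics. We also use Zames–Falb multipliers [16], which were applied to optimization in [17, 18], and a form of the continuation argument of Megretski and Rantzer [19]. Lemma 3 is a discrete version of Vigon's construction of Wiener–Hopf factors [20]. Two-point inequalities such as Lemma 2 are familiar in the convex-concave case [21]. The new ingredient is a filter whose two factors absorb the errors of the two players simultaneously, while also controlling nonconcavity.

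### 1.2 Contributions

1. For strongly-convex-nonconcave problems with initial gap $\Delta^0$, we find $\|\nabla\psi(y)\|\le\varepsilon$ in $\widetilde O(\kappa^\nu\ell\Delta^0\varepsilon^{-2}+\kappa^2)$ iterations (Theorem 1).
2. For strongly-convex-PL problems, we need $\widetilde O(\kappa^\nu\chi\log(1/\varepsilon))$ iterations. For Lagrangian problems, $\chi$ improves to $\chi^{1/(1+b_\star)}$ (Theorem 2).
3. If either angle is positive, GRAND needs order $\kappa^2\chi$ iterations per digit for all constant stepsizes (Theorem 3). Every span method needs order $\kappa^{\underline\nu}\chi^{1/(1+2b_\star)}$ (Theorem 4).

### 1.3 Notation and Outline

Dividing $L$ by $\ell$, **we take $\ell=1$ from now on**. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The symbol $\widetilde O$ hides constants depending on the angles and powers of $\log(8\kappa\chi)$, with $\chi=1$ when PL is not assumed.

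For a sequence $s$, put $\|s\|^2=\sum_{k\ge0}\|s^k\|^2$ and $\hat s(z)=\sum_{k\ge0}s^kz^k$. An integral without limits is the average over the unit circle, and $|\hat s|$ is the pointwise Euclidean norm. Complex powers use the principal branch.

Section 2 describes the method, Section 3 gives its rates, and Section 4 gives the lower bounds. The appendices contain the remaining proofs.

## 2 Frac-GRAND: Gradient-Related Ascent and Descent with Fractional Momentum

### 2.1 Gradient-Related Directions

Write $u^k=\nabla_xL(x^k,y^k)$ and $v^k=\nabla_yL(x^k,y^k)$. The method sees only directions $s^k,t^k$, which may be chosen adversarially.

**Assumption 1.** $L$ is continuously differentiable and $1/\kappa$-strongly convex in $x$. Each partial gradient is $1$-Lipschitz in $x$ and in $y$, and $\psi^\star=\sup\psi<\infty$.

**Assumption 2.** There are $\theta_s,\theta_t\in[0,\pi/2)$ such that, for all $k$,
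$$2\langle s^k,u^k\rangle\ge\cos\theta_s\,(\|s^k\|^2+\|u^k\|^2),\qquad 2\langle t^k,v^k\rangle\ge\cos\theta_t\,(\|t^k\|^2+\|v^k\|^2).$$

The condition in [1] is $\|s^k\|\ge\sqrt{\gamma_s\Gamma_s}\|u^k\|$ and $\langle s^k,u^k\rangle\ge\|s^k\|^2/\Gamma_s$, and likewise for $t^k$. After dividing $s^k$ by $\sqrt{\gamma_s\Gamma_s}$, it implies Assumption 2 with $\cos\theta_s=\sqrt{\gamma_s/\Gamma_s}$. So every direction allowed in GRAND is allowed here. Exact gradients satisfy Assumption 2 for all angles.

We call $L$ *Lagrangian* if $L(x,y)=f(x)+y^\intercal(Wx-c)$. The consensus and network flow problems of [1] have this form.

### 2.2 Frac-GRAND

Fix $\bar a\in(0,a_\star)$ and $\bar b\in(0,b_\star)$. Set
$$\eta=\min\{\cos\theta_s-\sin\pi\bar a,\ \cos\theta_t-\sin\pi\bar b\}>0,\qquad\alpha=c_0\eta,\qquad h=\alpha^2/\kappa,$$
where $c_0\le1/20$ is an absolute constant fixed in the proof of Proposition 5.

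A tuple $(a,b,r,\rho)$ is *admissible* if:

- $0\le a\le\bar a$, $0\le b\le\bar b$ and $h^2\le r\le h$, with $r=h^2$ when $a=b=0$;
- $\rho=1$, or $L$ is Lagrangian and $0<\rho\le1$.

For such a tuple, define $0<\omega_0\le\omega_1\le\omega_2\le1$ and the memory length $T$ by
$$\omega_2=r^{\frac1{2(1+a)}},\qquad\omega_1=\omega_2\Big(\frac h{\sqrt r}\Big)^{\frac1{a+b}},\qquad\omega_0=\omega_1\Big(\frac{\rho r}h\Big)^{\frac1{1+b}},\qquad T=\frac1{\omega_0},\tag{3}$$
with $\omega_1=\omega_2$ whenever $r=h^2$. The momentum weights are the Taylor coefficients of
$$w(z)=\sum_{j\ge0}w_jz^j=\frac{(1+\omega_1-z)^{1-a}}{(1+\omega_0-z)^{b}\,(1+\omega_2-z)^{1-b}}.$$

> **Algorithm 1 (Frac-GRAND).** Given $(x^0,y^0)$, for $k=0,1,\dots$, receive $s^k,t^k$ and set
> $$x^{k+1}=x^k-\alpha\sum_{j=0}^kw_js^{k-j},\qquad y^{k+1}=y^k+\alpha r\sum_{j=0}^kw_jt^{k-j}.\tag{4}$$

The *plain tuple* $(0,0,h^2,1)$ gives $w\equiv1$, which is GRAND.

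The *default tuning* takes $(a,b)=(\bar a,\bar b)=(1-\vartheta)(a_\star,b_\star)$ with $\vartheta=1/\log(8\kappa\chi)$, and whichever $r\in\{h^2,h\}$ gives the smaller $T$. By (3), these two choices give $T=\rho^{-1/(1+b)}h^{-e}$ with
$$e=\frac1{1+a}+\frac1{1+b}\qquad\text{and}\qquad e=\frac1{2(1+a)}+\frac1{2(a+b)},$$
respectively. The smaller exponent is at most $\nu+4\vartheta$. Also $\eta\ge1-\cos(\pi\vartheta\min\{a_\star,b_\star\})$. Hence, for $1/\chi\le\rho\le1$,
$$\eta^{-1}=\widetilde O(1),\qquad T=\widetilde O\big(\kappa^\nu\rho^{-1/(1+b_\star)}\big).\tag{5}$$

The weights are scalars, so each agent in a network can apply (4) to its own history without extra communication. We count iterations, each of which uses one pair of directions. A direct implementation also stores the past directions and evaluates the convolution.

## 3 Global Convergence Analysis

### 3.1 Preliminaries

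Following [1], we measure error by $\Delta_y=\psi^\star-\psi(y)$ and $\Delta_x=L(x,y)-\psi(y)$, and we put $\Delta=\Delta_y+\Delta_x$. Define
$$R^k=\|v^k\|^2+\|u^k\|^2/r,\qquad\widetilde R^k=\|t^k\|^2+\|s^k\|^2/r,\qquad Z^k=r(R^k+\widetilde R^k).$$
The method can evaluate $\widetilde R^k$. Since $\eta\le\min\{\cos\theta_s,\cos\theta_t\}$, Assumption 2 gives
$$\eta^2R^k/4\le\widetilde R^k\le4R^k/\eta^2.\tag{6}$$

Let $x^*(y)$ be the inner minimizer. It is standard that $\nabla\psi(y)=\nabla_yL(x^*(y),y)$ and that $\nabla\psi$ is $2\kappa$-Lipschitz [1, 4]. At a point $(x,y)$ with partial gradients $u,v$, strong convexity and smoothness give
$$\|v-\nabla\psi(y)\|\le\|x-x^*(y)\|\le\sqrt{2\kappa\Delta_x}\le\kappa\|u\|,\qquad\|u\|^2\le2\Delta_x,\tag{7}$$
$$\psi(y')\le L(x,y')\le L(x,y)+\|v\|\,\|y'-y\|+\tfrac12\|y'-y\|^2\quad\text{for all }y'.\tag{8}$$

A *plain phase* runs $n_0=\lfloor\eta/(8\alpha h^2)\rfloor$ iterations with the plain tuple and returns the iterate $k<n_0$ with the smallest $\widetilde R^k$. Every phase or restart begins with empty memory.

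### 3.2 Strongly-Convex-Nonconcave Settings

**Theorem 1 (Strongly-Convex-Nonconcave).** *Let Assumptions 1 and 2 hold.*

*(a) For every admissible tuple, Algorithm 1 satisfies*
$$\sum_{k=0}^\infty R^k\lesssim\eta^{-2}\,T\,(\rho\Delta^0+R^0).$$

*(b) Use the default tuning with $\rho=1$. Run a plain phase, then Algorithm 1 until $\widetilde R^k\le c_1\eta^6\varepsilon^2$, then another plain phase. For a small absolute constant $c_1$, the output satisfies $\|\nabla\psi(y)\|\le\varepsilon$, and the total number of iterations is*
$$\widetilde O\big(\kappa^\nu\Delta^0\varepsilon^{-2}+\kappa^2\big).$$

*Proof of part (a).* The argument has four steps. Appendix A proves the lemmas and propositions, as well as part (b).

*Step 1: Preparation.* We need a form of the descent estimate of [1], and an inequality that compares any two iterates. Write $L^k=L(x^k,y^k)$.

**Lemma 1.** *With the plain tuple, any step whose directions satisfy Assumption 2 obeys $\Delta^{k+1}\le\Delta^k-\alpha\eta Z^k/4$.*

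**Lemma 2.** *For admissible $\rho$ and all $j,k$,*
$$\begin{aligned}\langle u^k,x^k-x^j\rangle-\langle v^j,y^j-y^k\rangle\ge{}&L^k-L^j+\tfrac1{4\kappa}\|x^k-x^j\|^2\\&+\tfrac14\|u^k-\nabla_xL(x^j,y^k)\|^2-\tfrac\rho2\|y^k-y^j\|^2.\end{aligned}$$

*Step 2: Choosing the Multiplier.* With $\lambda=1-z$, define
$$E(z)=\lambda(\lambda+\omega_1)^{a-1},\qquad F(z)=(\lambda+\omega_0)^b(\lambda+\omega_2)^{1-b},\qquad M(z)=F(z)E(1/z).$$
Then $w=(1-z)/(EF)$. The coefficients of $M$ will weight the inequalities of Lemma 2.

**Lemma 3.** *We have $M(z)=\sum_{n\ne0}\mu_n(1-z^n)$ with nonnegative, exponentially decaying $\mu_n$. Moreover, $\mu_1\ge1/2$ and $\sum_nn\mu_n=-\rho rT$.*

In the weighted sum, $F$ cancels from the $x$-terms and $E$ cancels from the $y$-terms. What remains are the functions
$$U(z)=zE(1/z)/E(z),\qquad V(z)=zF(1/z)/F(z),$$
which have modulus one on the unit circle. There, for $z\ne1$, put
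$$\tau=|1-z|,\qquad H=\operatorname{Re}(1/M),\qquad\Lambda_1=\min\{1,\omega_1/\tau\},\qquad\Lambda_2=\min\{1,\tau/\omega_2\}.$$

**Lemma 4.** *The following hold uniformly over admissible tuples.*

*(i) $\Lambda_1^2\lesssim hH$ and $H\lesssim1/(\rho r)$.*

*(ii) $r\Lambda_2^2/|M|^2\lesssim1+hH$. For $\tau\ge\omega_1$, the left side is $\lesssim1$.*

*(iii) There are functions $U_0,V_0$ of modulus one with $|\arg U_0|\le\pi a$ and $|\arg V_0|\le\pi b$, such that $|U-U_0|\le\tau+2\Lambda_1$ and $|V-V_0|\le4\Lambda_2$.*

Thus, apart from the errors in (iii), the filter adds $\pi a$ and $\pi b$ to the two angles. Both stay acute.

*Step 3: Bounding the Total Energy.* A *trajectory* is a solution of (4) with arbitrary inputs $s^k,t^k$, which need not satisfy Assumption 2. Define
$$Q^k=\frac{2\langle u^k,s^k\rangle-\sin(\pi\bar a)(\|u^k\|^2+\|s^k\|^2)}{2\cos\pi\bar a}+r\,\frac{2\langle v^k,t^k\rangle-\sin(\pi\bar b)(\|v^k\|^2+\|t^k\|^2)}{2\cos\pi\bar b}-\frac\eta4Z^k.$$
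By the definition of $\eta$,
$$Q^k\ge\eta Z^k/4\quad\text{whenever step }k\text{ satisfies Assumption 2}.\tag{9}$$

**Proposition 5.** *For an admissible tuple, every trajectory with $\sum_kZ^k<\infty$ satisfies*
$$\sum_{k\ge0}Q^k\le C_0\,\alpha^{-1}rT(\rho\Delta^0+R^0),$$
*where $C_0$ is an absolute constant.*

*Step 4: Removing the Summability Hypothesis.* The multiplier involves future iterates, so summability needs its own argument. We obtain it by deforming the method continuously into GRAND.

**Proposition 6.** *For every admissible tuple, every trajectory and every $K$, the bound of Proposition 5 holds for $\sum_{k=0}^KQ^k$.*

Combining Proposition 6 with (9) and $Z^k\ge rR^k$ proves part (a). ∎

**Remark.** The additive term $\kappa^2$ does not depend on $\varepsilon$. The first expression for $\nu$ in (2) uses the stepsize ratio $r\approx\kappa^{-2}$ of [1]. The second uses $r\approx\kappa^{-1}$. At that ratio, GRAND can diverge for any positive angle once $\kappa$ is large, as the proof of Theorem 3 shows. When both angles are at most $19^\circ$, we have $\nu<1$.

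### 3.3 Linear Rates for Strongly-Convex-PL Settings

**Assumption 3.** For some $\chi\ge1$ and all $y$, $\psi^\star-\psi(y)\le\frac\chi2\|\nabla\psi(y)\|^2$.

Bounding $\nabla\psi$ through (7) would lose a factor of order $\kappa$ when $r=h$. The next lemma avoids that loss.

**Lemma 7.** *Under Assumptions 1 and 3, every point satisfies $\Delta\le13\chi R$ and $R\lesssim\Delta/r$.*

*Restarted Frac-GRAND* clears its memory whenever $\widetilde R^k$ is at most half its value at the start of the current run. The current point and its directions begin the next run. It stops if $\widetilde R^k=0$.

**Theorem 2 (Strongly-Convex-PL).** *Let Assumptions 1–3 hold and let $0<\varepsilon\le1/2$. With the default tuning and $\rho=1$, restarted Frac-GRAND reaches $\Delta\le\varepsilon\Delta^0$ within*
$$\widetilde O\big(\kappa^\nu\chi\log(1/\varepsilon)\big)$$
*iterations. If $L$ is Lagrangian, the choice $\rho=1/\chi$ gives*
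$$\widetilde O\big(\kappa^\nu\chi^{1/(1+b_\star)}\log(1/\varepsilon)\big).$$

**Remark.** With $\widetilde\kappa=\max\{\kappa,\chi\}$, the factor $\widetilde\kappa^3$ of [1] becomes $\widetilde\kappa^{1+\nu}$, where $11/6\le1+\nu<3$. The second bound covers the hybrid consensus and network flow updates of [1], where the PL property is verified.

Evaluating $\widetilde R^k$ on a network requires a global sum. Agents with a shared random seed can avoid it by restarting at a uniform time in $\{0,\dots,K-1\}$, drawn independently of the directions. For a suitable $K\asymp\eta^{-2}T(1+\rho\chi)$, Theorem 1(a) and Lemma 7 show that each run halves $R$ in expectation.

## 4 Lower Bounds

The first result shows that Theorem 2 cannot be obtained by retuning GRAND.

**Theorem 3 (GRAND).** *Let $\theta=\theta_s+\theta_t>0$ and $\kappa,\chi\ge1$. There is a quadratic Lagrangian problem, with a direction rule, satisfying Assumptions 1–3 and having the following property. For all constant stepsizes $\alpha,\beta>0$, the iteration $x^{k+1}=x^k-\alpha s^k$, $y^{k+1}=y^k+\beta t^k$ has an initial point with $\Delta^0>0$ and*
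$$\Delta^k\ge\Big(1-\frac8{\kappa^2\chi\sin^4(\theta/2)}\Big)_+^{2k}\Delta^0\quad\text{for all }k.$$

A *span method* is any method with $x^k\in x^0+\operatorname{span}\{s^j:j<k\}$ and $y^k\in y^0+\operatorname{span}\{t^j:j<k\}$. Its coefficients may be adaptive. Counting each query as an iteration, this includes momentum, alternating, extragradient and restarted schemes.

**Theorem 4 (Span Methods).** *Let $\kappa\ge16$, $\chi\ge32$ and $K\ge1$. There are a finite-dimensional quadratic Lagrangian problem, a direction rule and an initial point with $\Delta^0>0$, satisfying Assumptions 1–3, such that every span method obeys*
$$\Delta^k\ge\frac12\exp\Big(-\frac{1024\,k}{\kappa^{\underline\nu}\,\chi^{1/(1+2b_\star)}}\Big)\Delta^0\quad\text{for all }k\le K.$$

**Remark.** The directions in both theorems also satisfy the original condition of [1]. Any positive angle gives $\underline\nu>1/2$, which excludes the exact-gradient dependence $\sqrt\kappa$ in the linear rate.

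As both angles approach $\pi/2$, the exponents in Theorem 4 approach those of $\kappa^2\chi$. In this limit, $2-\nu\sim a_\star+b_\star$ and $2-\underline\nu\sim4(a_\star+b_\star)$. Our saving in the exponent of $\kappa$ is therefore asymptotically within a factor of four of the largest possible for span methods.

## 5 Conclusions

A fractional momentum filter improves both global rates of GRAND by a power of the condition number, at every pair of acute angles and without further assumptions. The exponent must depend on the angles. We have not determined its optimal value, since a gap remains between $\underline\nu$ and $\nu$. In particular, when the gradients are exact, the proximal methods of [6] remain faster.

## References

1. X. Niu and E. Wei. DISH: A distributed hybrid optimization method leveraging system heterogeneity. arXiv:2212.02638.
2. X. Niu and E. Wei. DISH: A distributed hybrid primal-dual optimization framework to utilize system heterogeneity. arXiv:2206.03624.
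3. Y. Li, P. Voulgaris and N. M. Freris. Distributed primal-dual optimization for heterogeneous multi-agent systems. arXiv:2209.01276.
4. T. Lin, C. Jin and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.
5. J. Yang, A. Orvieto, A. Lucchi and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.
6. T. Lin, C. Jin and M. I. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
7. S. Zhang, J. Yang, C. Guzmán, N. Kiyavash and N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.
8. L. Chen, B. Yao and L. Luo. Faster stochastic algorithms for minimax optimization under Polyak–Łojasiewicz condition. NeurIPS, 2022.
9. M. Rankawat, M. Muehlebach, S. Lacoste-Julien and D. Scieur. From Lyapunov analysis to algorithm design in two-sided PL minimax optimization. arXiv:2612.29762.
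10. J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.
11. A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628.
12. A. Vasin, A. Tyurin and A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863.
13. A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.
14. W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
15. D. Yarotsky. Corner gradient descent. arXiv:2504.12519.
16. G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6, 1968.
17. L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 2016.
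18. O. Gannot. A frequency-domain analysis of inexact gradient methods. Math. Program. 194, 2022.
19. A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. IEEE Trans. Automat. Control 42, 1997.
20. V. Vigon. *Simplifiez vos Lévy en titillant la factorisation de Wiener–Hopf.* PhD thesis, INSA Rouen, 2002.
21. V. Krivchenko, A. Gasnikov and D. Kovalev. Stronger constraints for smooth min-max games. arXiv:2603.17053.
22. R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.

## Appendix A: Proofs in Section 3

### Proof of Lemma 1

We have $\Delta=\psi^\star+L-2\psi$, where $\nabla L$ is $2$-Lipschitz and $\nabla\psi$ is $2\kappa$-Lipschitz. The partial gradients of $\Delta$ are $u$ and $-v+2(v-\nabla\psi)$. With $\beta=\alpha h^2$, inequality (7) gives
$$\Delta^{k+1}-\Delta^k\le-\alpha\langle u^k,s^k\rangle-\beta\langle v^k,t^k\rangle+2\kappa\beta\|u^k\|\|t^k\|+\alpha^2\|s^k\|^2+3\kappa\beta^2\|t^k\|^2.$$
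The first two terms total at most $-\alpha\eta Z^k/2$. Since $\kappa h=\alpha^2$, the other three total at most $5\alpha^2Z^k\le\alpha\eta Z^k/4$. ∎

### Proof of Lemma 2

Average the strong convexity and cocoercivity lower bounds for $L(\cdot,y^k)$:
$$L(x^j,y^k)\ge L^k+\langle u^k,x^j-x^k\rangle+\tfrac1{4\kappa}\|x^k-x^j\|^2+\tfrac14\|u^k-\nabla_xL(x^j,y^k)\|^2.$$
We also have
$$L(x^j,y^k)\le L^j+\langle v^j,y^k-y^j\rangle+\tfrac\rho2\|y^k-y^j\|^2.$$
This follows from smoothness when $\rho=1$, and from affineness in $y$ when $L$ is Lagrangian. Combining the two inequalities proves the lemma. ∎

### Proof of Lemma 3

We use the following characterization of complete Bernstein functions [22, Theorem 6.2]. Suppose $\phi$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is nonnegative on $(0,\infty)$, and maps the upper half-plane into itself. Then
$$\phi(\lambda)=d_0+d_1\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+\xi}\,\varsigma(d\xi),$$
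where $d_0\ge0$, $d_1=\lim_{\lambda\to\infty}\phi(\lambda)/\lambda\ge0$, and $\varsigma$ is a positive measure.

Both $E$ and $F$, as functions of $\lambda$, satisfy these hypotheses, because $0<\arg(\lambda+\omega_i)<\arg\lambda<\pi$ in the upper half-plane. For $F$ we have $d_1=1$. Since
$$\frac{1-z}{1-z+\xi}=1-\sum_{j\ge0}\frac{\xi z^j}{(1+\xi)^{j+1}},$$
we can write $E=e_0-\sum_{j\ge1}e_jz^j$ and $F=f_0-\sum_{j\ge1}f_jz^j$. The sequences $(e_j)_{j\ge1}$ and $(f_j)_{j\ge1}$ are nonnegative and nonincreasing, and $f_1-f_2\ge1$.

Evaluation at $z=0$ and $z=1$ gives $\sum_{j\ge1}e_j=e_0=(1+\omega_1)^{a-1}\ge1/2$ and $\sum_{j\ge1}f_j\le f_0$. For $n\ge1$, the negatives of the coefficients of $z^n$ and $z^{-n}$ in $M$ are
$$\mu_n=\sum_{j\ge1}e_j(f_n-f_{n+j})\ge0,\qquad\mu_{-n}=f_0e_n-\sum_{j\ge1}f_je_{n+j}\ge0.$$
In particular, $\mu_1\ge e_0\ge1/2$.

The function $M$ is holomorphic near the unit circle and $M(1)=0$. This gives the stated form and the exponential decay. Finally, by (3),
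$$-\sum_nn\mu_n=M'(1)=\omega_0^b\omega_1^{a-1}\omega_2^{1-b}=\rho rT.\qquad∎$$

### Proof of Lemma 4

By conjugate symmetry, take $z=e^{-i\omega}$ with $0<\omega\le\pi$. Put $\varphi=\arg\lambda=(\pi-\omega)/2$ and $\varphi_i=\arg(\lambda+\omega_i)$. Then $0\le\varphi_2\le\varphi_1\le\varphi_0\le\varphi$.

Since $\operatorname{Re}\lambda\ge0$, we have $|\lambda+\omega_i|\asymp\max\{\tau,\omega_i\}$. Therefore
$$|M|\asymp g(\tau):=\tau\max\{\tau,\omega_0\}^b\max\{\tau,\omega_1\}^{a-1}\max\{\tau,\omega_2\}^{1-b}.$$
The function $g$ is a piecewise power with successive exponents $1$, $1+b$, $a+b$ and $1+a$. By (3),
$$g(\omega_0)=\rho r,\qquad g(\omega_1)=h,\qquad g(\omega_2)=\sqrt r.$$

Next, $H=\sin\Theta/|M|$, where
$$\Theta=\tfrac\pi2+\arg M=\tfrac\omega2+b\varphi_0+(1-a)\varphi_1+(1-b)\varphi_2.$$
We have $\omega+\varphi_i\asymp\min\{1,\tau/\omega_i\}$. For $\tau\le1$ this follows from $\sin\varphi_i=\sin\omega/|\lambda+\omega_i|$, and for $\tau>1$ both sides are $\asymp1$. Also $\Theta\le\frac\pi2+(1-a)\varphi_1$ and $\cos\varphi_1\gtrsim\Lambda_1$. Since $a,b\le1/2$, these facts give
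$$\Theta\gtrsim\min\{1,\tau/\omega_1\}+b\min\{1,\tau/\omega_0\},\qquad\pi-\Theta\gtrsim a+\Lambda_1.\tag{10}$$

*Case $\tau\le\omega_1$.* Put $\sigma=\max\{\tau,\omega_0\}/\omega_1\le1$, so that $g(\tau)=h\sigma^b\tau/\omega_1$. By (10) and Bernoulli's inequality,
$$\sin\Theta\gtrsim\frac\tau{\omega_1}\Big(1+\frac b\sigma\Big)\ge\frac\tau{\omega_1}\sigma^{-b}.$$
Hence $hH\gtrsim\sigma^{-2b}\ge1=\Lambda_1^2$. Since $a+b\le1$, we have $\omega_1/\omega_2\le h/\sqrt r$. Thus
$$\frac{r\Lambda_2^2}{|M|^2}\asymp\frac{r\omega_1^2}{h^2\omega_2^2}\,\sigma^{-2b}\lesssim hH.$$

*Case $\tau\ge\omega_1$.* Now (10) gives $\sin\Theta\gtrsim a+\Lambda_1\ge\Lambda_1^{1-a}$. Since $g(\tau)\le h\Lambda_1^{-1-a}$, we get $hH\gtrsim\Lambda_1^2$. Also $g(\tau)\ge\sqrt r\Lambda_2$, again because $a+b\le1$.

The two cases prove (ii) and the first part of (i). For the second part, $|M|\gtrsim\rho r$ when $\tau\ge\omega_0$. When $\tau\le\omega_0$, we have $\Theta\lesssim\tau/\omega_0$ and $|M|\asymp\rho r\tau/\omega_0$.

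For (iii), take $U_0=e^{-2ia\varphi_1}$ and $V_0=e^{-2ib\varphi_0}$. Then
$$U=ze^{-2i(\varphi-\varphi_1)}U_0,\qquad V=ze^{-2i(1-b)\varphi_2}V_0.$$
The bounds follow from $\sin(\varphi-\varphi_1)\le\Lambda_1$, $\sin\varphi_2\le\Lambda_2$ and $\tau\le2\Lambda_2$. ∎

### Proof of Proposition 5

Throughout, $C$ denotes absolute constants that do not depend on $c_0$. Put
$$Z=\sum_{k\ge0}Z^k,\qquad D=T(\|u^0\|^2+r\|v^0\|^2)=rTR^0.$$
Extend the trajectory to $k<0$ by $(x^k,y^k)=(x^0,y^0)$ and $s^k=t^k=0$. The transforms $\hat u,\hat v$ still involve only $k\ge0$.

By (4), the sequences $x^k-x^{k-n}$ and $y^k-y^{k-n}$, indexed by $k\in\mathbb Z$, have transforms $(1-z^n)X$ and $(1-z^n)Y$, where
$$X=-\frac{\alpha z\hat s}{EF},\qquad Y=\frac{\alpha rz\hat t}{EF}.$$

**Summing the two-point inequalities.** Apply Lemma 2 with $j=k-n$, multiply by $\mu_n$, and sum over $k\in\mathbb Z$ and $n\ne0$.

All sums converge absolutely. Indeed, the increments of $x,y$ and the gradients for $k\ge0$ are square summable. By smoothness, $\sum_k|L^k-L^{k-1}|<\infty$. For fixed $n$, the absolute sum over $k$ of each term is then $O(n^2)$, while $\mu_n$ decays exponentially.

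In particular, $L^\infty=\lim_kL^k$ exists. Since $u^k\to0$, inequality (7) gives $L^\infty\le\psi^\star$. The function values therefore contribute
$$\sum_nn\mu_n(L^\infty-L^0)\ge-\rho rT\Delta^0.$$

On the unit circle, $|EF|=|M|$ and $\sum_n\mu_n|1-z^n|^2=2\operatorname{Re}M$. Parseval's identity and Lemma 4(i) give
$$\sum_{n,k}\mu_n\|x^k-x^{k-n}\|^2=2\alpha^2\!\int H|\hat s|^2,\qquad\sum_{n,k}\mu_n\|y^k-y^{k-n}\|^2=2\alpha^2r^2\!\int H|\hat t|^2\lesssim\frac{\alpha^2Z}\rho.\tag{11}$$
Among the gradient-difference terms, keep only those with $n=1$. Define
$$\delta^k=u^k-\nabla_xL(x^{k-1},y^k),\qquad J=\|\delta\|^2+\int hH|\hat s|^2.$$
Since $h=\alpha^2/\kappa$ and $\mu_1\ge1/2$, the summed right side of Lemma 2 is at least
$$-\rho rT\Delta^0+J/8-C\alpha^2Z.$$

We have $M(z)X=-\alpha U\hat s$ and $M(1/z)Y=\alpha rV\hat t$. The summed left side is therefore
$$-\alpha\sum_{k\in\mathbb Z}\big[\langle u^k,(Us)^k\rangle+r\langle v^k,(Vt)^k\rangle\big],$$
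where $Us$ and $Vt$ denote convolution with the Laurent coefficients of $U$ and $V$.

**The terms with $k<0$.** Note that
$$U(z)=-\frac{(1+\omega_1-z)^{1-a}}{(1+\omega_1-1/z)^{1-a}}.$$
So $U$ and $V$ are holomorphic for $(1+\omega_0)^{-1}<|z|<1+\omega_0$.

Let $q=1-\omega_0/4$. On $|z|=q$, the numbers $|1+\omega_i-z|$ and $|1+\omega_i-1/z|=|1+\omega_i-1/\bar z|$ are both at least $2\omega_0/3$. They differ by at most $1/q-q\le2\omega_0/3$. Hence $|U|,|V|\le2$ on this circle.

Parseval's identity gives $\sum_kq^{2k}\|(Us)^k\|^2\le4\|s\|^2$. By Cauchy–Schwarz, $\sum_{k<0}\|(Us)^k\|\le4\sqrt T\|s\|$, and likewise for $Vt$. The bracketed terms with $k<0$ thus total at most $4\sqrt{DZ}$ in absolute value. We have shown that
$$I:=\operatorname{Re}\int\big[\langle\hat u,U\hat s\rangle+r\langle\hat v,V\hat t\rangle\big]\le\frac{\rho rT\Delta^0}\alpha-\frac J{8\alpha}+C\alpha Z+4\sqrt{DZ}.\tag{12}$$

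**The phase errors.** We claim that
$$\int\Lambda_1^2|\hat s|^2+\int\tau^2|\hat u|^2+r\int\Lambda_2^2|\hat v|^2\lesssim J+\alpha^2Z+D.\tag{13}$$
The first integral is $\lesssim J$ by Lemma 4(i).

For the second, write $(1-z)\hat u=u^0+\hat\delta+\hat d$, where $d^k=\nabla_xL(x^{k-1},y^k)-u^{k-1}$.

- If $\rho=1$, then $\|d^k\|\le\|y^k-y^{k-1}\|$. So (11) and $\mu_1\ge1/2$ give $\|d\|^2\lesssim\alpha^2Z$.
- If $L$ is Lagrangian, then $\hat d=(1-z)W^\intercal Y$ with $\|W\|\le1$. Where $\tau\ge\omega_1$, Lemma 4(ii) and $\tau\le2\Lambda_2$ give $|\hat d|\lesssim\alpha\sqrt r|\hat t|$. Where $\tau\le\omega_1$, we have $\tau|\hat u|\le\alpha|\hat u|$ directly, because $\omega_1^2\le g(\omega_1)=h\le\alpha^2$.

This bounds the second integral in both cases.

For the third, let $\gamma=1/(1+\omega_2)$ and $p_j=(1-\gamma)\gamma^{j-1}$ for $j\ge1$. Then
$$\sum_jp_j|1-z^j|^2=\frac{(1+\gamma)\tau^2}{|1-\gamma z|^2}\asymp\Lambda_2^2,\qquad\sum_jjp_j\le2T.$$
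The $k$th coefficient of $(1-z^j)\hat v$ is $v^k-v^{k-j}$, plus $v^0$ when $0\le k<j$. Moreover,
$$\|v^k-v^{k-j}\|\le\|x^k-x^{k-j}\|+\|y^k-y^{k-j}\|.$$
Square, sum over $k$, average with the weights $p_j$, and apply Lemma 4(ii). This gives
$$r\int\Lambda_2^2|\hat v|^2\lesssim\alpha^2\int(1+hH)\big(|\hat s|^2+r^2|\hat t|^2\big)+D.$$
If $\rho=1$, then $(1+hH)r^2\lesssim r$. If $L$ is Lagrangian, then $v$ does not depend on $y$, and the $\hat t$ term can be omitted. This proves (13).

**Conclusion.** Let $I_0$ be $I$ with $U_0,V_0$ in place of $U,V$. Lemma 4(iii), Cauchy–Schwarz and (13) give
$$|I_0-I|\le C\sqrt{Z(J+\alpha^2Z+D)}.$$
Use $C\sqrt{ZJ}\le J/(8\alpha)+2C^2\alpha Z$ and $\sqrt{DZ}\le\alpha Z+D/\alpha$. Then (12) yields an absolute constant $C_0$ with
$$I_0\le C_0\alpha Z+C_0\alpha^{-1}rT(\rho\Delta^0+R^0).$$

Since $|\arg U_0|\le\pi\bar a$, we have $|\cos(\pi\bar a)U_0-1|\le\sin\pi\bar a$. Hence
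$$\cos(\pi\bar a)\operatorname{Re}\langle\hat u,U_0\hat s\rangle\ge\operatorname{Re}\langle\hat u,\hat s\rangle-\tfrac12\sin(\pi\bar a)(|\hat u|^2+|\hat s|^2).$$
The same holds for $V_0$ with $\bar b$. Integration gives $I_0\ge\sum_kQ^k+\eta Z/4$. The choice $c_0=\min\{1/20,\,1/(4C_0)\}$ completes the proof. ∎

### Proof of Proposition 6

Call a tuple *stable* if $\sum_kZ^k<\infty$ for every trajectory with $(s^k,t^k)=(u^k,v^k)$ for all large $k$. The plain tuple is stable, by Lemma 1 and $\Delta\ge0$.

*The proposition holds for a stable tuple.* Given a trajectory and $K$, keep its inputs through step $K$ and use exact gradients afterwards. Proposition 5 applies to the new trajectory. By (9), its terms with $k>K$ are nonnegative and can be dropped.

*Stability passes to nearby tuples.* Take a stable tuple with filter $w$ and ratio $r$. Let another admissible tuple have filter $w'$ and ratio $r'$, with
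$$\sup_{|z|\le1}\Big|\frac{w'}w-1\Big|\le\epsilon,\qquad\sup_{|z|\le1}\Big|\frac{r'w'}{rw}-1\Big|\le\epsilon\le1.\tag{14}$$
Consider a trajectory of the second tuple whose inputs $s',t'$ are eventually exact gradients. The same iterates form a trajectory of the first tuple, with inputs given by the formal power series
$$\hat s=\frac{w'}w\,\hat s',\qquad\hat t=\frac{r'w'}{rw}\,\hat t'.$$
Coefficients through order $K$ depend only on inputs through order $K$. Truncation and Parseval's identity therefore give
$$\sum_{k\le K}\|s^k-s'^k\|^2\le\epsilon^2\sum_{k\le K}\|s'^k\|^2,$$
and likewise for $t$.

Let $Q'^k,Z'^k$ be the forms $Q^k,Z^k$ evaluated at the inputs $s',t'$, still with weight $r$. Since these forms are quadratic,
$$\sum_{k\le K}Q^k\ge\sum_{k\le K}Q'^k-C'\epsilon\sum_{k\le K}Z'^k,$$
where $C'$ depends only on $\bar a,\bar b$. The left side is bounded above uniformly in $K$, because the first tuple is stable. By (9), $Q'^k\ge\eta Z'^k/4$ for all but finitely many $k$. So if $\epsilon\le\eta/(8C')$, then $\sum_kZ'^k<\infty$, and the second tuple is stable. This threshold for $\epsilon$ does not depend on the tuple.

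*Every admissible tuple is stable.* Starting from any admissible tuple, raise $\rho$ to $1$, then lower $r$ to $h^2$, then scale $(a,b)$ to $(0,0)$. This is a compact path of admissible tuples ending at the plain tuple. Along it, the $\omega_i$ are positive and continuous. Thus $w$ has no zeros on the closed unit disc and varies continuously in the supremum norm. Finitely many steps satisfying (14) carry stability from the plain tuple back to the given one. ∎

### Proof of Theorem 1(b)

In a plain phase, $\alpha Z^k\ge\alpha h^2\widetilde R^k$ and $n_0\alpha h^2\ge\eta/16$. By (6), its output satisfies
$$\|v\|^2+\|u\|^2/h^2\lesssim\eta^{-4}\sum_{k<n_0}\alpha\eta Z^k.\tag{15}$$

*First phase.* By Lemma 1 and (15), its output has $\Delta\le\Delta^0$, and $R\lesssim\eta^{-4}\Delta^0$ for every $r\ge h^2$.

*Second phase.* Part (a) and (6) give $\sum_k\widetilde R^k\lesssim\eta^{-8}T\Delta^0$. The stopping test is therefore met within $1+O(\eta^{-14}T\Delta^0\varepsilon^{-2})$ iterations. Since $1/r\ge\kappa$, the final point satisfies
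$$S:=\|v\|^2+\kappa\|u\|^2\le4c_1\eta^4\varepsilon^2.$$

*Third phase.* Index it from zero. By (7), $\Delta^0\le\psi^\star-L^0+\kappa\|u^0\|^2$. Also $\Delta^{n_0}\ge\psi^\star-\psi(y^{n_0})$. Lemma 1 and (8) give
$$\frac{\alpha\eta}4\sum_{k<n_0}Z^k\le\Delta^0-\Delta^{n_0}\le S+\|y^{n_0}-y^0\|^2.$$
By Cauchy–Schwarz and the choice of $n_0$,
$$\|y^{n_0}-y^0\|^2\le n_0\alpha^2h^4\sum_{k<n_0}\|t^k\|^2\le\frac{\alpha\eta}8\sum_{k<n_0}Z^k.$$
Hence $\sum_{k<n_0}\alpha\eta Z^k\le8S$. By (7) and (15), the output has $\|\nabla\psi\|^2\lesssim\eta^{-4}S\le4c_1\varepsilon^2$. A small absolute $c_1$ gives the required accuracy. The iteration count follows from (5) and $n_0\lesssim\kappa^2\eta^{-4}$. ∎

### Proof of Lemma 7

Since $\psi$ is continuous and bounded above, the function $y'\mapsto\psi(y')-\|y'-y\|^2$ has a maximizer $\bar y$. Put $\xi=\|\bar y-y\|$, so that $\|\nabla\psi(\bar y)\|=2\xi$. By (7) and (8),
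$$L(x,y)-\tfrac\kappa2\|u\|^2\le\psi(y)\le\psi(\bar y)-\xi^2\le L(x,y)+\|v\|\xi-\tfrac12\xi^2.$$
Hence $\xi^2\le4\|v\|^2+2\kappa\|u\|^2\le4R$. Assumption 3 at $\bar y$ and (8) now give
$$\psi^\star-L(x,y)\le2\chi\xi^2+\|v\|\xi+\tfrac12\xi^2\le(8\chi+4)R.$$
Since $\Delta=\psi^\star-L+2\Delta_x$ and $2\Delta_x\le R$, the first claim follows.

For the second, smoothness gives $\|\nabla\psi(y)\|^2\le4\kappa\Delta_y$. By (7), $\|v\|^2\lesssim\kappa\Delta$ and $\|u\|^2\le2\Delta$. Now use $\kappa\le1/r$. ∎

### Proof of Theorem 2

Theorem 1(a), Lemma 7 and (6) show that each run, indexed from zero, satisfies
$$\sum_k\widetilde R^k\lesssim\eta^{-6}T(1+\rho\chi)\widetilde R^0.$$
A restart therefore occurs within $O(\eta^{-6}T(1+\rho\chi))$ iterations. After $j$ restarts, (6) and Lemma 7 give
$$\Delta\lesssim2^{-j}\chi\eta^{-4}r^{-1}\Delta^0,$$
where $\Delta^0$ is the original gap. Since $r\ge\alpha^4/\kappa^2$, it suffices to take $j=\widetilde O(\log(1/\varepsilon))$. Substituting (5) with $\rho=1$ and with $\rho=1/\chi$ gives the two bounds. ∎

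## Appendix B: Proofs in Section 4

Both proofs use direct sums of the following blocks. Identify $\mathbb R^2$ with $\mathbb C$. Call $(A,B)\in\mathbb C^2$ *feasible* if
$$1/\kappa\le|A|\le1,\quad|B|\le1,\quad|B/A|\ge1/\chi,\quad|\arg A|\le\theta_s,\quad|\arg(B/A)|\le\theta_t.$$
Its block and direction rule are
$$L(x,y)=\tfrac12|A||x|^2+\sqrt{|B|}\operatorname{Re}(\bar yx),\qquad s=e^{i\arg A}u,\qquad t=e^{i\arg(B/A)}v.$$
Here $\psi(y)=-\frac12|B/A||y|^2$. Any finite direct sum of feasible blocks satisfies Assumptions 1–3. Its directions also satisfy the condition of [1] with $\gamma_s=1/\Gamma_s=\cos\theta_s$ and $\gamma_t=1/\Gamma_t=\cos\theta_t$.

Write $x=e^{i\arg A}\sqrt{|B|}\,\tilde x$ and $s=e^{i\arg A}\sqrt{|B|}\,\tilde s$. In these coordinates,
$$\tilde s=A\tilde x+y,\qquad t=B\tilde x.\tag{16}$$

### Proof of Theorem 3

Use the two feasible blocks $(1,1/\chi)$ and $(e^{i\theta_s}/\kappa,\,e^{i\theta})$. By (16), the iteration on a block is complex linear, with eigenvalues $1+\zeta$ given by
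$$\zeta^2+\alpha A\zeta+\alpha\beta B=0.\tag{17}$$
The function $\Delta$ is a positive definite Hermitian form. Starting at an eigenvector gives $\Delta^k=|1+\zeta|^{2k}\Delta^0$. If some eigenvalue has modulus above one, we are done. Otherwise, all roots satisfy $|\zeta|\le2$ and $\operatorname{Re}\zeta\le0$.

In the first block the roots sum to $-\alpha$, so $\alpha\le4$.

In the second block, evaluate the polynomial in (17) at $-i\sqrt{\alpha\beta}\,e^{i\theta/2}$. The value has modulus $\alpha\sqrt{\alpha\beta}/\kappa$. This point has real part $\sqrt{\alpha\beta}\sin(\theta/2)$, so it is at least that far from each root. Hence $\alpha\sqrt{\alpha\beta}/\kappa\ge\alpha\beta\sin^2(\theta/2)$, which gives
$$\beta\le\frac\alpha{\kappa^2\sin^4(\theta/2)}\le\frac4{\kappa^2\sin^4(\theta/2)}.$$

In the first block, one root has modulus at least $\alpha/2$, and the product of the roots is $\alpha\beta/\chi$. The other root therefore has modulus at most $2\beta/\chi$. Its eigenvector is the required initial point. ∎

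### Proof of Theorem 4

Put $q_s=1+2a_\star$ and $q_t=1+2b_\star$, both in $(1,2]$. Define
$$\delta_1=(4/\kappa)^{1/q_s},\qquad\delta_0=(16\delta_1^2/\chi)^{1/q_t},\qquad z_i=1-\delta_i.$$
Then $\delta_0\le\delta_1\le1/2$ and $\delta_0\le256\,\kappa^{-\underline\nu}\chi^{-1/q_t}$. Consider
$$A(z)=\tfrac14(1-z_1/z)(1-z_1z)^{q_s-1},\qquad B(z)=\tfrac1{16}(1-z_0/z)(1-z_0z)^{q_t-1}(1-z_1z)^{q_s-2}.$$
Both are holomorphic near the closed unit disc except for a simple pole at $0$, and $B(z_0)=0$.

*Feasibility on the unit circle.* For $|z|=1$,
$$|A|=\tfrac14|1-z_1z|^{q_s}\in[1/\kappa,1],\qquad\frac BA=\frac{(1-z_0\bar z)(1-z_0z)^{q_t-1}}{4|1-z_1z|^2}.$$
Hence $|\arg A|\le(2-q_s)\pi/2=\theta_s$ and $|\arg(B/A)|\le(2-q_t)\pi/2=\theta_t$.

Put $\xi=|1-z_0z|\in[\delta_0,2]$. It differs from $|1-z_1z|\ge\delta_1$ by at most $\delta_1$. Therefore
$$|B|\le\frac{2^{q_t}}{16}|1-z_1z|^{q_s+q_t-2}\le1,\qquad\Big|\frac BA\Big|\ge\frac{\xi^{q_t}}{4(\xi+\delta_1)^2}\ge\frac1{16}\min\Big\{\frac{\delta_0^{q_t}}{\delta_1^2},\frac12\Big\}=\frac1\chi.$$
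So $(A(z),B(z))$ is feasible at every point of the circle.

*The instance.* Consider the functions $G(z)=z^kP(A(z),B(z))$, where $k\le K$ and $P$ is a polynomial of total degree at most $k$. They are holomorphic near the closed disc and span a finite-dimensional space. The Poisson formula expresses $G(z_0)$ as an average of $G$ over the circle.

Apply Carathéodory's convex hull theorem to the real and imaginary parts of a basis of this space. It gives finitely many points $\zeta_j$ on the circle and probabilities $p_j$ such that
$$G(z_0)=\sum_jp_jG(\zeta_j)\quad\text{for all such }G.\tag{18}$$
Take the direct sum of the blocks $(A_j,B_j)=(A(\zeta_j),B(\zeta_j))$. Start from $x^0=0$ and $y_j^0=\sqrt{2p_j|A_j/B_j|}$. Then $\Delta_y^0=\Delta_x^0=1$.

*The bound.* By (16) and induction, the iterates of any span method have the form
$$\tilde x_j^k=S_k(A_j,B_j)\,y_j^0,\qquad y_j^k=P_k(A_j,B_j)\,y_j^0.$$
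Here $S_k$ and $P_k$ are polynomials of total degree at most $k$ that do not depend on $j$, and $P_k(\cdot,0)\equiv1$.

Apply (18) to $G=z^kP_k(A,B)$. Since $B(z_0)=0$, we have $G(z_0)=z_0^k$. Jensen's inequality gives
$$\Delta^k\ge\Delta_y^k=\sum_jp_j|G(\zeta_j)|^2\ge z_0^{2k}\ge e^{-4\delta_0k}.$$
The theorem follows from $\Delta^0=2$ and the bound on $\delta_0$. ∎
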